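\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rinf}{\overline{\R}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Long-Step Algorithms for M-convex Intersection\\
with Running Time Independent of Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of the sum of two M-convex functions, which
includes the M-convex submodular flow problem. The known polynomial time bounds
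for general instances depend on the size of the function values. In this paper,
we remove this dependence. Suppose that the functions are real-valued and given
by evaluation oracles, that their effective domains intersect and lie in
$[-L,L]^n$, and that a point of each domain is known. For integer variables, we
find an optimal solution with $\Oh(n^3(n+\log L)\log(nL))$ evaluations and
arithmetic operations. We also consider closed M-convex functions in real
variables with compact domains, and show that a long-step primal-dual algorithm
locates an optimal solution to within distance $\varepsilon$ with
$\Oh(n^5\log n\,\log(nL/\varepsilon))$ such operations.
\end{abstract}

\section{Introduction}

The successive shortest path algorithm for the minimum cost flow problem becomes
a polynomial-time algorithm when it starts with a long step length and shortens
it gradually. The number of operations then depends only on the size of the
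network and on the logarithm of the capacities. The costs are merely added and
compared, so they may be arbitrary real numbers. The same is true for separable
convex costs, both for integral flows and for locating a real optimal flow to a
given accuracy \cite{HS90,Minoux86}.

M-convex functions are the non-separable counterpart of these costs in discrete
convex analysis \cite{Murota03}. A single real-valued M-convex function with
effective domain in $[-L,L]^n$ can be minimized in $\Oh(n^3\log L)$ time
\cite{Shioura04,Tamura05}. Oki and Shioura \cite{OS25}, motivated by the
successive shortest path algorithm, studied long step length for this problem.
The full generalization of minimum cost flow, however, involves two functions.
It is the \emph{M-convex intersection problem}
\[
 \mbox{MI:}\qquad \mbox{Minimize } f_1(x)+f_2(x),
\]
where $f_1$ and $f_2$ are M-convex. It contains weighted polymatroid
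intersection, valuated matroid intersection, the M-convex submodular flow
problem, and welfare maximization for strong-substitutes valuations.

There is a well-known obstacle to long steps in MI: the restriction of an
M-convex function to a coarser lattice need not be M-convex. Plain capacity
scaling is therefore confined to functions that stay M-convex under scaling
\cite{MM03}. The polynomial-time algorithms for general instances
\cite{IMM05,IS02} assume integer function values, and their time bounds involve
the range $C$ of those values. To our knowledge, no bound polynomial in $n$ and
$\log L$ alone has been given.

\paragraph{Our Contribution}

We obtain such bounds. Throughout, the functions are given by evaluation
oracles, their effective domains lie in $[-L,L]^n$ and intersect, and one point
of each domain is known. An evaluation or an arithmetic operation takes unit
time.

In Section~\ref{sec:int} we show that MI in integer variables is solved exactly
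in
\[
 \Oh\bigl(n^3(n+\log L)\log(nL)\bigr)
\]
time, for arbitrary real function values (Theorem~\ref{thm:main}). For
comparison, the bound of Iwata, Moriguchi, and Murota \cite{IMM05} is $n^6$
times factors logarithmic in $L$ and $C$. Some dependence on $L$ is unavoidable,
already for separable functions \cite{Hochbaum94}. We also obtain polynomial
bounds free of the function values for M-convex submodular flows and for
Walrasian equilibria with strong-substitutes valuations
(Corollary~\ref{cor:appl}).

The algorithm never scales the functions. It reaches a prescribed box of side at
most three by long steps, and solves MI inside the box by unit steps. Unless
this yields a global optimum, the local solution gives a hyperplane separating
the whole box from the optimal solutions. Such deep cuts let a cutting plane
method search for a unit cube rather than for a point, and $\Oh(n\log(nL))$
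boxes suffice.

For real variables there is no unit step, and a different method is needed. In
Section~\ref{sec:real} we treat closed M-convex functions with compact effective
domains, which include polyhedral ones. We give a combinatorial long-step
algorithm that finds a point in each domain within distance $\varepsilon$ of a
common optimal solution in $\Oh(n^5\log n\,\log(nL/\varepsilon))$ time
(Theorem~\ref{thm:real}). No Lipschitz constant, condition number, or number of
linear pieces enters the bound. The analysis rests on a structural fact about a
strictly convex M-convex function: the displacement from any point to the
minimizer is a flow whose capacities are the optimal step lengths at that point
(Theorem~\ref{thm:flow}).

\paragraph{Related Work}

The M-convex submodular flow problem is due to Murota \cite{Murota99}, and the
first polynomial-time algorithm is the conjugate scaling algorithm of Iwata and
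Shigeno \cite{IS02}. For domains in $\{0,1\}^n$, MI is valuated matroid
intersection, which is solvable in strongly polynomial time \cite{Murota96}.

Paes Leme and Wong \cite{PW20} compute Walrasian prices by cutting planes in the
price space. Combined with \cite{Shioura04,Tamura05}, that approach also leads to
about $n^4$ evaluations for integer-valued functions, but with a factor
$\log C$. Jiang \cite{Jiang22} bounds the number of cuts independently of the
function values for convex functions with integral minimizers. His method needs
exact separation at fractional points, which an oracle on $\Z^n$ does not
directly provide. The use of small boxes in Section~\ref{sec:int} is in the
spirit of integral convexity \cite{FT90}.

The algorithm in Section~\ref{sec:real} raises prices on one set at a time and
measures progress by the $\ell_2$-norm of the imbalance. This idea comes from
matrix scaling \cite{LSW00} and frame scaling \cite{DR24}. The weight
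$|R|(n-|R|)$ used to select the set comes from submodular flow algorithms
\cite{Iwata97,IMS05}. Theorem~\ref{thm:flow} is a pairwise, real-variable form
of the proximity theorem in \cite{MMS02}. It parallels the description of the
difference of two bases by exchange capacities \cite{Fujishige05}.

\paragraph{Organization of This Paper}

Section~\ref{sec:prelim} collects definitions and examples. Integer variables
are treated in Section~\ref{sec:int}, and real variables in
Section~\ref{sec:real}. The Appendix contains the proofs omitted from
Section~\ref{sec:real}.

\section{Preliminaries}
\label{sec:prelim}

Let $n\ge2$ and $L\ge2$ be integers, $N=\{1,\ldots,n\}$, and
$\Rinf=\R\cup\{+\infty\}$. We write $\chi_R$ for the characteristic vector of
$R\subseteq N$, and put $\chi_i=\chi_{\{i\}}$, $\one=\chi_N$,
$x(R)=\sum_{i\in R}x(i)$, and $\alpha^+=\max\{\alpha,0\}$. The effective domain
$\dom f$ is the set on which $f$ is finite. For $p\in\R^n$, the function
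$x\mapsto f(x)\pm p^\top x$ is denoted by $f\pm p$. The indicator function $I_X$
is $0$ on $X$ and $+\infty$ elsewhere.

\paragraph{M-convex function}

A function $f:\Z^n\to\Rinf$ with nonempty domain is \emph{M-convex} if, whenever
$x,y\in\dom f$ and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ satisfies
\begin{equation}
\label{eq:exc}
 f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))
\end{equation}
with $\alpha=1$. We use the following standard facts \cite{Murota03}. The sum
$x(N)$ is constant on $\dom f$. The functions $f(-x)$ and $I_{\dom f}$ are
M-convex. Adding a separable convex function, and in particular restricting to a
box, preserves M-convexity as long as the domain stays nonempty.

Put $f'(x;i,j)=f(x+\chi_i-\chi_j)-f(x)$ for $x\in\dom f$ and $i,j\in N$.

\begin{theorem}[\cite{Murota03}]
\label{thm:local}
Let $f:\Z^n\to\Rinf$ be M-convex and $x\in\dom f$.\\
{\rm (i)} $x$ minimizes $f$ if and only if $f'(x;i,j)\ge0$ for all $i,j\in N$.\\
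{\rm (ii)} $f'(x;i,l)\le f'(x;i,j)+f'(x;j,l)$ for all $i,j,l\in N$.
\end{theorem}

\paragraph{Examples}

The following two problems are instances of MI; see \cite{Murota03,ST15}.

\begin{example}[M-convex submodular flow]
\label{ex:flow}
Let $(N,A)$ be a directed graph. Each arc $e$ has a convex cost $c_e$, defined
on a given integer interval in $[-L,L]$. Let $f_1$ be M-convex with domain in
$[-L,L]^n$. We minimize $f_1(\partial\xi)+\sum_e c_e(\xi(e))$ over
$\xi\in\Z^A$, where $\partial\xi(i)$ is the net outflow at $i$. This is MI with
the M-convex function
\[
 f_2(x)=\min\Bigl\{\sum_{e\in A}c_e(\xi(e))\Bigm|\partial\xi=x\Bigr\}.
\]
\end{example}

\begin{example}[Strong-substitutes market]
\label{ex:market}
Let $s\in\{0,\ldots,L\}^n$ be the supply of $n$ goods, and let $v_1,\ldots,v_m$
be strong-substitutes (that is, M$^\natural$-concave) valuations on the integer
box $[\zero,s]$. We maximize $\sum_k v_k(x_k)$ subject to $\sum_kx_k=s$. This is
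MI in $mn$ variables: $f_1$ is $-\sum_kv_k(x_k)$ restricted to
$\sum_kx_k(N)=s(N)$, and $f_2$ is the indicator function of the allocations.
\end{example}

\section{M-convex Intersection in Integer Variables}
\label{sec:int}

In this section, $f_1,f_2:\Z^n\to\Rinf$ are M-convex. We assume that their
domains lie in $[-L,L]^n$ and intersect, and that $L$ and a point of each domain
are given.

\subsection{Review of Successive Shortest Path Algorithm}

The successive shortest path algorithm keeps a vector $p$, a minimizer $y_1$ of
$f_1-p$, and a minimizer $y_2$ of $f_2+p$. Each iteration computes a shortest
path in an exchange graph with nonnegative lengths, in $\Oh(n^2)$ time, and
reduces $\|y_1-y_2\|_1$ by two. If there is no augmenting path, the reachable
set certifies infeasibility. The initial minimizers are found by steepest
descent, whose number of iterations is half the $\ell_1$-distance to a nearest
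minimizer \cite{Shioura22}. This gives the following pseudo-polynomial bound.

\begin{theorem}[{\cite{MM03,Murota96}; see also \cite[Section 10.4]{Murota03}}]
\label{thm:ssp}
Let $g_1,g_2:\Z^n\to\Rinf$ be M-convex, with domains in a common hyperplane
$x(N)=r$ and a common box of side $W\ge1$. Given a point of each domain, one of
the following can be found in $\Oh(n^3W)$ time.\\
{\rm (i)} A vector $p\in\R^n$ and a common minimizer $y$ of $g_1-p$ and
$g_2+p$.\\
{\rm (ii)} A set $S\subseteq N$, a maximizer $y_1$ of $x(S)$ on $\dom g_1$, and
a minimizer $y_2$ of $x(S)$ on $\dom g_2$, such that $y_1(S)<y_2(S)$.
\end{theorem}

\subsection{Use of Long Step Length}

Our algorithm applies Theorem~\ref{thm:ssp} only with $W=3$. To travel to a
distant box, it uses the long-step steepest descent algorithm {\sc M-LSD2} of
Oki and Shioura.

\begin{theorem}[\cite{OS25}]
\label{thm:os}
Let $g$ be an integer-valued M-convex function with domain in $[-L,L]^n$.
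Suppose that a given $x\in\dom g$ satisfies $g'(x;i,j)\ge-\Phi$ for all $i,j$,
where $\Phi\ge1$. Then {\sc M-LSD2} finds a minimizer of $g$ in
$\Oh(\Phi n^2\log L)$ time.
\end{theorem}

The boxes are selected by Vaidya's cutting plane method.

\begin{theorem}[\cite{Vaidya96}]
\label{thm:vaidya}
Let $X\subseteq[-L-1,L+1]^n$ be a convex set containing a cube of side one.
Suppose that each query $z\notin X$ is answered by a nonzero vector $a$ with
$a^\top(v-z)\le0$ for all $v\in X$. Then the volumetric cutting plane method
queries a point of $X$ within $\Oh(n\log(nL))$ queries, using $\Oh(n^3)$
arithmetic operations per query.
\end{theorem}

Let $Q=[\ell,u]\subseteq\R^n$ be a box with integral corners, $h$ an M-convex
function, and $y\in\dom h$ a minimizer of $h$ in $Q$. We define a vector
$a_{h,y}\in\R^n$ by
\begin{equation}
\label{eq:mult}
 a_{h,y}(i)=\min_{j\in N}\{h'(y;i,j)+c(j)\},\qquad
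 c(j)=\begin{cases}0&(y(j)>\ell(j)),\\ \Gamma&(y(j)=\ell(j)),\end{cases}
\end{equation}
where $\Gamma=-\min_{i,j}h'(y;i,j)\ge0$. The slopes in \eqref{eq:mult} include
those of the exchanges leaving $Q$. The term $j=i$ shows that the minimum is
finite.

\begin{flushleft}
\textbf{Procedure} {\sc DeepCut}$(z)$\\
\textbf{Step 0:} Set $\ell:=\lfloor z\rfloor-\one$, $u:=\lceil z\rceil+\one$,
and $Q:=[\ell,u]$.\\
\textbf{Step 1:} For $k=1,2$, find by {\sc M-LSD2} a point $y\in\dom f_k$ with
minimum $\ell_1$-distance to $Q$, and do the following.\\
\quad\textbf{Step 1-1:} If $y(i)<\ell(i)$ for some $i$, output the cut $\chi_T$
with $T=\{j\mid y+\chi_i-\chi_j\in\dom f_k\}$ and stop.\\
\quad\textbf{Step 1-2:} If $y(i)>u(i)$ for some $i$, output the cut $-\chi_T$
with $T=\{j\mid y-\chi_i+\chi_j\in\dom f_k\}$ and stop.\\
\textbf{Step 2:} Apply Theorem~\ref{thm:ssp} to the restrictions of $f_1$ and
$f_2$ to $Q$.\\
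\quad In case (i), set $h_1:=f_1-p$, $h_2:=f_2+p$, and $y_1:=y_2:=y$.\\
\quad In case (ii), set $h_1:=I_{\dom f_1}-\chi_S$ and
$h_2:=I_{\dom f_2}+\chi_S$.\\
\textbf{Step 3:} Set $a:=a_{h_1,y_1}+a_{h_2,y_2}$. If $a=\zero$, output the
solution $y_1$. Otherwise, output the cut $a$.
\end{flushleft}

The next theorem is proved in Section~\ref{sec:proof-cut}.

\begin{theorem}
\label{thm:cut}
For $z\in[-L-1,L+1]^n$, the procedure {\sc DeepCut}$(z)$ runs in
$\Oh(n^3+n^2\log L)$ time. It outputs either an optimal solution of {\rm MI}, or
a nonzero vector $a$ such that every optimal solution $x^*$ satisfies
\begin{equation}
\label{eq:deep}
 a^\top(x^*-z)\le-\|a\|_1 .
\end{equation}
\end{theorem}

Inequality \eqref{eq:deep} is unchanged when $a$ is multiplied by a positive
number. This is why the size of the function values plays no role in the
following algorithm.

\begin{flushleft}
\textbf{Algorithm} {\sc MI-Cut}\\
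\textbf{Step 0:} Initialize the cutting plane method on $[-L-1,L+1]^n$.\\
\textbf{Step 1:} Let $z$ be the next query. If $|z(i)|>L+1$ for some $i$, answer
with ${\rm sign}(z(i))\chi_i$ and repeat Step 1.\\
\textbf{Step 2:} Run {\sc DeepCut}$(z)$. If it returns a solution, output it and
stop.\\
\textbf{Step 3:} Scale the cut $a$ so that $\|a\|_\infty=1$. Truncate its binary
expansion to obtain $\tilde a$ with $\|\tilde a-a\|_\infty\le1/(4n(L+1))$.
Answer with $\tilde a$ and go to Step 1.
\end{flushleft}

\begin{theorem}
\label{thm:main}
Let $f_1,f_2:\Z^n\to\Rinf$ be M-convex functions whose domains intersect and lie
in $[-L,L]^n$. Given $L$ and a point of each domain, {\sc MI-Cut} outputs a
minimizer of $f_1+f_2$ in $\Oh(n^3(n+\log L)\log(nL))$ time.
\end{theorem}

\begin{proof}
Fix an optimal solution $x^*$ and let $X=x^*+[-1/2,1/2]^n$. The answers in
Step~1 are valid for $X$. In Step~3, \eqref{eq:deep} gives
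\[
 a^\top(v-z)\le-\|a\|_1/2\le-1/2\qquad(v\in X).
\]
Since $\|v-z\|_1\le2n(L+1)$, the nonzero vector $\tilde a$ satisfies
$\tilde a^\top(v-z)\le0$ for $v\in X$. Hence this answer is valid as well. The
displayed inequality also shows that Step~3 is never reached with $z\in X$. By
Theorem~\ref{thm:vaidya}, the algorithm stops in Step~2 within $\Oh(n\log(nL))$
queries. The truncation takes $\Oh(n\log(nL))$ time, so Theorem~\ref{thm:cut}
gives both correctness and the time bound.
\end{proof}

\begin{coro}
\label{cor:appl}
The following hold for arbitrary real function values.\\
{\rm (i)} A feasible instance of Example~\ref{ex:flow}, with a point of
$\dom f_1$ given, is solvable in time polynomial in $n$, $|A|$, and $\log L$.\\
{\rm (ii)} A Walrasian equilibrium in Example~\ref{ex:market} is computable in
time polynomial in $m$, $n$, and $\log L$.
\end{coro}

\begin{proof}
(i) Apply Theorem~\ref{thm:main} with $(|A|+1)L$ in place of $L$. A value
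$f_2(x)$ and a flow attaining it are computed by capacity scaling in time
polynomial in $n$, $|A|$, and $\log L$ \cite{HS90,Minoux86}.

(ii) Theorem~\ref{thm:main} gives an optimal allocation. Equilibrium prices
exist and support every optimal allocation \cite{Murota03,ST15}. By the local
optimality criterion for M$^\natural$-concave functions, they are the solutions
of $\Oh(mn^2)$ bounds on the quantities $p(i)$ and $p(i)-p(j)$. One shortest
path computation solves this system.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cut}}
\label{sec:proof-cut}

We first show that \eqref{eq:mult} turns optimality in $Q$ into a global
inequality.

\begin{lemma}
\label{lem:mult}
Let $h$ be M-convex, and let $y\in\dom h$ minimize $h$ in $Q$. Then
\[
 h(x)\ge h(y)+a_{h,y}^\top(x-w)\qquad(x\in\Z^n,\ w\in Q).
\]
\end{lemma}

\begin{proof}
Write $a=a_{h,y}$. Theorem~\ref{thm:local}\,(ii) gives $a(i)\le h'(y;i,j)+a(j)$
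for all $i,j$. By Theorem~\ref{thm:local}\,(i), $y$ minimizes $h-a$, that is,
$h(x)\ge h(y)+a^\top(x-y)$ for all $x$. It remains to prove $a^\top(w-y)\ge0$
for $w\in Q$.

If $y(i)>\ell(i)$, the term $j=i$ gives $a(i)\le0$. If $y(i)<u(i)$, every term
in \eqref{eq:mult} is nonnegative. Indeed, for $y(j)>\ell(j)$ the point
$y+\chi_i-\chi_j$ lies in $Q$, and for the other $j$ this follows from the
choice of $\Gamma$. Thus $a(i)>0$ forces $y(i)=\ell(i)$, and $a(i)<0$ forces
$y(i)=u(i)$, which proves the inequality.
\end{proof}

Consider Step~1. The function minimized there is
\[
 I_{\dom f_k}(x)+\sum_{i\in N}\bigl((\ell(i)-x(i))^++(x(i)-u(i))^+\bigr).
\]
It is M-convex and integer-valued, and all its slopes are at least $-2$. Along
an exchange direction, its value is updated in constant time. By
Theorem~\ref{thm:os}, Step~1 takes $\Oh(n^2\log L)$ time. Steps~2 and~3 take
$\Oh(n^3)$ time, and the time bound follows.

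Let $x^*$ be an optimal solution, and suppose that the procedure stops in
Step~1-1. Note that $i\in T$. Every $j\in T$ satisfies $y(j)\le\ell(j)$, since
otherwise $y+\chi_i-\chi_j$ would be closer to $Q$. For $j\in T$ and
$l\notin T$, Theorem~\ref{thm:local}\,(ii) gives $f_k'(y;j,l)=+\infty$. Hence
$y$ maximizes $x(T)$ on $\dom f_k$ by Theorem~\ref{thm:local}\,(i), and
\[
 x^*(T)\le y(T)\le\ell(T)\le z(T)-|T|.
\]
This is \eqref{eq:deep}. Step~1-2 is symmetric.

Suppose that Step~2 is reached. Then a point of $\dom f_k\cap Q$ is known for
each $k$, so Theorem~\ref{thm:ssp} applies. In both of its cases, $y_k$
minimizes $h_k$ in $Q$. We apply Lemma~\ref{lem:mult} to $h_1$ and $h_2$ with
$x=x^*$ and $w=z-{\rm sign}(a)\in Q$. Adding the two inequalities gives
\begin{equation}
\label{eq:sum}
 a^\top(x^*-z)+\|a\|_1\le h_1(x^*)+h_2(x^*)-h_1(y_1)-h_2(y_2).
\end{equation}
In case (i), the right-hand side is $(f_1+f_2)(x^*)-(f_1+f_2)(y)\le0$. Thus
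\eqref{eq:deep} holds, and if $a=\zero$, then \eqref{eq:sum} shows that $y$ is
optimal. In case (ii), the right-hand side is $y_1(S)-y_2(S)<0$. Thus
\eqref{eq:deep} holds and $a\ne\zero$. This completes the proof.

\section{M-convex Intersection in Real Variables}
\label{sec:real}

\subsection{Definition and Step Lengths}

A closed proper convex function $f:\R^n\to\Rinf$ is \emph{M-convex}
\cite{MS00,MS04} if, whenever $x,y\in\dom f$ and $x(i)>y(i)$, some $j$ with
$x(j)<y(j)$ satisfies \eqref{eq:exc} for all sufficiently small $\alpha>0$.
\emph{In this section and in the Appendix, M-convex functions on $\R^n$ are
assumed to have compact effective domains.} Again $x(N)$ is constant on $\dom f$
\cite{MS04}. It follows directly from the definition that $f(-x)$,
$I_{\dom f}$, nonempty restrictions of $f$ to closed boxes, and sums of $f$ with
finite separable convex functions are M-convex.

We consider $m\ge2$ such functions and the problem
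\[
 \mbox{MC:}\qquad\mbox{Minimize }\sum_{k=1}^m f_k(x_k)
 \quad\mbox{subject to }\sum_{k=1}^mx_k=\zero .
\]
Problem MI is the case $m=2$, with $f_2$ replaced by $f_2(-x)$. We assume that
MC is feasible, that all domains lie in $[-L,L]^n$, and that $L$ and a point of
each domain are given.

The step lengths must be chosen with care. The algorithm {\sc PM-LSD} in
\cite{OS25} follows a steepest descent direction of a polyhedral M-convex
function to the end of the current linear piece. Its finite termination is left
open there. Zwick's example for the Ford--Fulkerson algorithm \cite{Zwick95} can
be adapted to show that it may fail under arbitrary tie-breaking.

\begin{example}
Let $\gamma=(\sqrt5-1)/2$, so that $\gamma+\gamma^2=1$. Let
$f(x)=-x(1)-x(4)-x(5)$ on the set of $x\in[-10,10]^6$ with $x(N)=0$ and
\[
 x(\{1,2\})\le1,\qquad x(\{1,2,3\})\ge0,\qquad x(\{1,2,3,4\})\le\gamma .
\]
The constraints are nested, so $f$ is polyhedral M-convex. At $x=\zero$ the
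three slacks are $(1,0,\gamma)$. Move as far as possible along $\chi_1-\chi_6$,
$\chi_5-\chi_3$, $\chi_1-\chi_6$, and $\chi_4-\chi_2$ in turn. Each direction
has the least possible slope $-1$, and the slacks become
\[
 (\gamma^2,\gamma,0),\quad(\gamma^2,0,\gamma),\quad(0,\gamma^2,\gamma^3),\quad
 \gamma^2(1,0,\gamma).
\]
The pattern repeats forever with total step length $2/\gamma<4$. Hence $f$ stays
above $-4$, although $f(10(\chi_5-\chi_6))=-10$.
\qed
\end{example}

We instead prescribe a step length and adjust prices until that length is
appropriate. Let $h$ be M-convex and strictly convex on its domain, and let
$x\in\dom h$. For $i\ne j$, denote by $\lambda_h(x;i,j)$ the number
$\lambda\ge0$ that minimizes $h(x+\lambda(\chi_i-\chi_j))$.

\begin{theorem}
\label{thm:flow}
Let $h:\R^n\to\Rinf$ be M-convex and strictly convex with compact domain. Let
$\hat x$ be its minimizer and $x\in\dom h$.\\
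{\rm (i)} $\lambda_h(x;i,j)\le\frac12\|\hat x-x\|_1$ for all $i\ne j$.\\
{\rm (ii)} There are numbers $\xi(i,j)$ with $0\le\xi(i,j)\le\lambda_h(x;i,j)$
such that
\[
 \hat x-x=\sum_{i\ne j}\xi(i,j)(\chi_i-\chi_j).
\]
\end{theorem}

We also need a subroutine for a single function.

\begin{prop}
\label{prop:approx}
Let $h$, $\hat x$, and $x$ be as in Theorem~\ref{thm:flow}. Let $u\ge x$,
$u\ge\hat x$, and $\eta>0$. There is a procedure {\sc Locate}$(h,x,u,\eta)$ that
finds $x'\in\dom h$ with $\|x'-\hat x\|_1\le\eta$ in
$\Oh(n^2\log(2+\|u-x\|_1/\eta))$ time. All its step lengths are powers of two
and at least $\eta/(32n^2)$.
\end{prop}

\noindent
The proofs are given in Sections~\ref{app:flow} and~\ref{app:approx}.

\subsection{Long-Step Primal-Dual Algorithm}

We first assume that each $f_k$ is strictly convex; this assumption is removed
at the end of Section~\ref{sec:proof-real}. The algorithm keeps a price vector
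$p$, approximate minimizers $x_k$ of $h_k=f_k-p$, and an upper bound $B$ on the
norm of the imbalance $b=-\sum_kx_k$. Feasibility implies $b(N)=0$. Put
\[
 \rho=\frac1{16mn^3},\qquad\eta(B)=\frac{\rho B}{2mn^2}.
\]

\begin{flushleft}
\textbf{Algorithm} {\sc MC-LongStep}\\
\textbf{Step 0:} Set $p:=\zero$ and $B:=mnL$. Starting from the given points,
set $x_k:=\mbox{\sc Locate}(h_k,x_k,L\one,\eta(B))$ for each $k$.\\
\textbf{Step 1:} If $2nB\le\varepsilon$, output $x_1,\ldots,x_m$ and stop. If
$\|b\|_2\le B/2$, go to Step 4.\\
\textbf{Step 2:} Find a nonempty set $R\subsetneq N$ that maximizes
$b(R)/(|R|(n-|R|))$, and let $\mu$ be the maximum. Let $\delta$ be the largest
power of two with $\delta\le\mu/(2m)$.\\
\textbf{Step 3:} Set $p:=p+t\chi_R$, where $t$ is the minimum of
\[
 \bigl(h_k(x_k+2\delta(\chi_i-\chi_j))-h_k(x_k+\delta(\chi_i-\chi_j))\bigr)/\delta
\]
over all $k$, $i\in R$, and $j\notin R$ with
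$x_k+2\delta(\chi_i-\chi_j)\in\dom f_k$.\\
\textbf{Step 4:} Set
$x_k:=\mbox{\sc Locate}(h_k,x_k,x_k+nB\one,\eta((1-\rho)B))$ for each $k$. Set
$B:=(1-\rho)B$ and go to Step 1.
\end{flushleft}

Thus the price on $R$ rises by the least slope across $R$, measured after a step
of length $\delta$ rather than at the current point. The set $R$ is found by
sorting the components of $b$.

\begin{theorem}
\label{thm:real}
Let $f_1,\ldots,f_m$ be closed M-convex functions on $\R^n$ with compact domains
in $[-L,L]^n$, and suppose that {\rm MC} is feasible. Given $L$, a point of each
domain, and $0<\varepsilon\le L$, one can find in
\[
 \Oh\bigl(m^2n^5\log(mn)\log(mnL/\varepsilon)\bigr)
\]
time points $x_k\in\dom f_k$ such that some optimal solution
$(x_1^*,\ldots,x_m^*)$ satisfies $\|x_k-x_k^*\|_\infty\le\varepsilon$ for all
$k$.
\end{theorem}

\noindent
The output satisfies the constraint $\sum_kx_k=\zero$ only approximately.

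\subsection{Proof of Theorem~\ref{thm:real}}
\label{sec:proof-real}

The choice of $R$ ensures that every flow across $R$ with small enough arc
values reduces the imbalance.

\begin{lemma}
\label{lem:potential}
Let $b\ne\zero$ satisfy $b(N)=0$, and let $R$ and $\mu$ be as in Step~2. Let
$v=\sum_{i\in R,\,j\notin R}\xi(i,j)(\chi_i-\chi_j)$ with $0\le\xi(i,j)\le\mu$,
and let $F$ be the sum of the $\xi(i,j)$. Then
$\|b-v\|_2^2\le\|b\|_2^2-2\mu F$.
\end{lemma}

\begin{proof}
We have $b(U)\le\mu|U|(n-|U|)$ for all $U\subseteq N$, with equality for $U=R$.
Put $\beta=b-\mu(n-2|R|)\one$. Taking $U=R\setminus I$ and $U=R\cup J$, we obtain
\[
 \beta(I)\ge\mu|I|^2\quad(I\subseteq R),\qquad
 \beta(J)\le-\mu|J|^2\quad(J\subseteq N\setminus R).
\]
List $R$ as $i_1,i_2,\ldots$ and $N\setminus R$ as $j_1,j_2,\ldots$, each in
non-increasing order of $|v(\cdot)|$, and put
\[
 W=\sum_s(2s-1)|v(i_s)|+\sum_s(2s-1)|v(j_s)|\ \ge\ 2F .
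\]
Since $v(N)=0$, summation by parts gives $b^\top v=\beta^\top v\ge\mu W$. On the
other hand, for $i\in R$,
\[
 v(i)^2=\sum_s\xi(i,j_s)\Bigl(\xi(i,j_s)+2\sum_{s'<s}\xi(i,j_{s'})\Bigr)
 \le\mu\sum_s(2s-1)\xi(i,j_s).
\]
The symmetric inequality holds for $j\notin R$, and summing all of them gives
$\|v\|_2^2\le\mu W$. Hence
$\|b-v\|_2^2\le\|b\|_2^2-\mu W\le\|b\|_2^2-2\mu F$.
\end{proof}

Let $\hat x_k$ denote the exact minimizer of $h_k$ for the current price.

\begin{lemma}
\label{lem:invariant}
Every step of the algorithm is well defined. At the beginning of Step~1, we have
$\|b\|_2\le B$ and $\|x_k-\hat x_k\|_1\le\eta(B)$ for all $k$.
\end{lemma}

\begin{proof}
The claims hold after Step~0. Consider one iteration and write $\eta=\eta(B)$.
If Steps~2 and~3 are skipped, then $\hat x_k\le x_k+nB\one$, and Step~4 changes
$b$ by at most $2m\eta\le\rho B$ in norm. The new norm is at most
$B/2+\rho B\le(1-\rho)B$.

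Now suppose $\|b\|_2>B/2$. Considering singletons and their complements, we see
that $\|b\|_\infty\le n\mu$. Also $\mu\le\|b\|_\infty$. Therefore
\begin{equation}
\label{eq:mu}
 \|b\|_2^2\le n^3\mu^2,\qquad\mu\le B,\qquad
 \delta>\frac{\mu}{4m}\ge n^2\eta .
\end{equation}

We show that the minimum in Step~3 is over a nonempty set. Suppose not, and take
a feasible solution $(y_1,\ldots,y_m)$. Apply Theorem~\ref{thm:flow}\,(ii) at
$x_k$ to the function $I_{\dom f_k}(x)+\|x-y_k\|_2^2$. Its step lengths for
$i\in R$ and $j\notin R$ are less than $2\delta$, so
$y_k(R)-x_k(R)<2\delta|R|(n-|R|)$. Summing over $k$ gives
$b(R)<\mu|R|(n-|R|)$, a contradiction.

Before the price changes, every $\lambda_{h_k}(x_k;i,j)$ is at most
$\eta/2\le\delta$ by Theorem~\ref{thm:flow}\,(i). In particular, $t>0$. Call
$(i,j)$ a \emph{crossing} pair if $i\in R$ and $j\notin R$. From now on, $h_k$
and $\hat x_k$ refer to the new price. By strict convexity and the choice of
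$t$, the step lengths have the following properties.
\begin{itemize}
\item For every crossing pair and every $k$,
$\lambda_{h_k}(x_k;i,j)\le2\delta$.
\item For a triple $(k,i,j)$ attaining $t$, $\lambda_{h_k}(x_k;i,j)\ge\delta$.
\item For every other pair and every $k$, $\lambda_{h_k}(x_k;i,j)\le\eta/2$,
because the slopes in these directions have not decreased.
\end{itemize}

Let $\xi_k$ represent $\hat x_k-x_k$ as in Theorem~\ref{thm:flow}\,(ii). Then
$\hat x_k\le x_k+2n\delta\one\le x_k+nB\one$, so the calls in Step~4 are valid.
On crossing pairs put $\xi=\sum_k\xi_k\le2m\delta\le\mu$, and define $v$ and $F$
as in Lemma~\ref{lem:potential}. The other values of each $\xi_k$ sum to at most
$n^2\eta/2$. For the index $k$ attaining $t$, Theorem~\ref{thm:flow}\,(i) gives
\[
 \delta\le\tfrac12\|\hat x_k-x_k\|_1\le F+n^2\eta/2 .
\]
Hence $F\ge\delta/2>\mu/(8m)$. By Lemma~\ref{lem:potential} and \eqref{eq:mu},
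\[
 \|b-v\|_2^2\le\|b\|_2^2-\frac{\mu^2}{4m}\le(1-4\rho)\|b\|_2^2 ,
\]
so $\|b-v\|_2\le(1-2\rho)B$. The imbalance after Step~4 differs from $b-v$ by at
most $m(n^2\eta+\eta)\le\rho B$ in the $\ell_1$-norm. Its $\ell_2$-norm is
therefore at most $(1-\rho)B$.
\end{proof}

A small imbalance implies closeness to the optimum. The next lemma is proved in
Section~\ref{app:prox}.

\begin{lemma}
\label{lem:prox}
Let the $f_k$ be strictly convex, and let $(x_1^*,\ldots,x_m^*)$ be the optimal
solution of {\rm MC}. For every price $p$ and every $k$, we have
$\|x_k^*-\hat x_k\|_\infty\le\frac12\|\sum_l\hat x_l\|_1$.
\end{lemma}

At termination, $\|\sum_l\hat x_l\|_1\le nB+m\eta(B)\le2nB$, and so
$\|x_k-x_k^*\|_\infty\le nB+\eta(B)\le\varepsilon$. There are
$\Oh(mn^3\log(mnL/\varepsilon))$ iterations. By Proposition~\ref{prop:approx},
Step~0 and each iteration take $\Oh(mn^2\log(mn))$ time. This proves the theorem
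for strictly convex functions.

In general, we run the algorithm on $f_k(x)+\iota\|x\|_2^2$, where $\iota>0$ is
a symbolic infinitesimal. Function values and prices are affine in $\iota$, so
we store them as pairs and compare them lexicographically. The points and step
lengths depend on $\iota$ only through the outcomes of comparisons. The bound on
the number of operations is uniform in $\iota$. Hence the symbolic run agrees
with the run for every sufficiently small real $\iota>0$, and its output is
within $\varepsilon$ of the optimal solution for each such $\iota$. By
compactness and closedness, these solutions have a limit point as
$\iota\downarrow0$ that is optimal for MC. This completes the proof.

\begin{remark}
This also gives a combinatorial algorithm for integer variables that is
polynomial in $n$ and $\log L$, though much slower than {\sc MI-Cut}. Apply
{\sc MC-LongStep} to the convex closures, which are polyhedral M-convex
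\cite{MS00}, with $m=2$ and $\varepsilon=2^{14}n^8$. (If $L<\varepsilon$, use
Theorem~\ref{thm:ssp} directly.) All step lengths are then integers, so only
integer points are evaluated. The integral box of radius $2\varepsilon$ around
$x_1$ contains $-x_2$ and a minimizer of the sum of the convex closures. By the
integrality of M-convex intersection \cite{Murota03}, it contains an optimal
solution of MI, which Theorem~\ref{thm:ssp} finds.
\qed
\end{remark}

\appendix
\section*{Appendix}
\section{Omitted Proofs}

Throughout, $h$ is M-convex and strictly convex with compact domain, and $D(p)$
is the unique minimizer of $h-p$. Thus $\hat x=D(\zero)$.

\subsection{Proof of Theorem~\ref{thm:flow}}
\label{app:flow}

We start with a form of the gross substitutes property.

\begin{lemma}
\label{lem:gs}
If $q(i)\ge q(j)$ for all $i\in R$ and $j\notin R$, then
$D(p+q)(R)\ge D(p)(R)$.
\end{lemma}

\begin{proof}
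First let $x=D(p)$ and $y=D(p+t\chi_T)$, where $t\ge0$ and $T\subseteq N$.
Suppose that $x(i)>y(i)$ for some $i\in T$. The exchange \eqref{eq:exc} keeps
$x+y$ fixed and does not decrease $y(T)$. Hence it does not increase
$(h-p)(x)+(h-p-t\chi_T)(y)$, contrary to the uniqueness of the minimizers. Thus
$y\ge x$ on $T$. The same argument with the roles of $x$ and $y$ interchanged
gives $y\le x$ outside $T$. Since $x(N)=y(N)$, we have $y(R)\ge x(R)$ whenever
$R\subseteq T$ or $R\supseteq T$.

Up to a multiple of $\one$, which does not affect $D$, the vector $q$ is a
nonnegative combination of the characteristic vectors of its upper level sets.
Each of these sets contains $R$ or is contained in $R$. Adding the terms one at
a time proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:fix}
Let $x\in\dom h$ and $J\subseteq N$. Let $y$ minimize $h$ among the vectors that
agree with $x$ on $J$. Then
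\begin{align}
 \sum_{l\notin J}(\hat x(l)-y(l))^+&\le\sum_{l\in J}(x(l)-\hat x(l))^+,
 \label{eq:fix1}\\
 \sum_{l\notin J}(y(l)-\hat x(l))^+&\le\sum_{l\in J}(\hat x(l)-x(l))^+.
 \label{eq:fix2}
\end{align}
\end{lemma}

\begin{proof}
For $M>0$, let $y_M$ minimize $h(w)+M\sum_{l\in J}(w(l)-x(l))^2$. Since the
penalty is differentiable, $y_M=D(q)$ for a vector $q$ that vanishes outside
$J$. Apply Lemma~\ref{lem:gs} with $p=\zero$ and
\[
 R=\{l\in J\mid q(l)>0\}\cup\{l\notin J\mid y_M(l)<\hat x(l)\}.
\]
This gives
$\sum_{l\notin J}(\hat x(l)-y_M(l))^+\le\sum_{l\in J}(y_M(l)-\hat x(l))^+$. By
compactness, closedness, and the uniqueness of $y$, we have $y_M\to y$ as
$M\to\infty$. This proves \eqref{eq:fix1}, which is equivalent to
\eqref{eq:fix2} because $y(N)=\hat x(N)$.
\end{proof}

Write $\lambda(i,j)=\lambda_h(x;i,j)$. To prove (i), we may assume
$\lambda(i,j)>0$. Then $y=x+\lambda(i,j)(\chi_i-\chi_j)$ is the vector of
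Lemma~\ref{lem:fix} for $J=N\setminus\{i,j\}$. By \eqref{eq:fix2},
\[
 \lambda(i,j)\le(y(i)-\hat x(i))^++(\hat x(i)-x(i))^+
 \le\sum_{l\ne j}(\hat x(l)-x(l))^+\le\tfrac12\|\hat x-x\|_1 .
\]

For (ii), by the max-flow min-cut theorem it suffices to show that
\begin{equation}
\label{eq:cutcond}
 \hat x(U)-x(U)\le\sum_{i\in U,\,j\notin U}\lambda(i,j)\qquad(U\subseteq N).
\end{equation}
Let $I=\{i\in U\mid\hat x(i)>x(i)\}$ and $K=\{j\notin U\mid\hat x(j)<x(j)\}$.
For $A\subseteq N$, let $h_A$ be the restriction of $h$ to the vectors that lie
in the box spanned by $x$ and $\hat x$ and agree with $x$ outside $A$. Let $y_A$
be its minimizer. Then $y_N=\hat x$, and every $y_A$ satisfies $y_A\ge x$ on $I$
and $y_A\le x$ on $K$. We apply Lemma~\ref{lem:fix} three times.

First, \eqref{eq:fix1} for $h_N$ with $J=N\setminus(I\cup K)$ gives
$\hat x(I)-y_{I\cup K}(I)\le x(U\setminus I)-\hat x(U\setminus I)$, that is,
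\[
 \hat x(U)-x(U)\le y_{I\cup K}(I)-x(I).
\]
Second, for $i\in I$, \eqref{eq:fix1} for $h_{I\cup K}$ with
$J=I\setminus\{i\}$ has right-hand side zero. Hence
\[
 y_{I\cup K}(i)-x(i)\le y_{K\cup\{i\}}(i)-x(i)
 =\sum_{j\in K}\bigl(x(j)-y_{K\cup\{i\}}(j)\bigr).
\]
Third, for $j\in K$, \eqref{eq:fix2} for $h_{K\cup\{i\}}$ with
$J=K\setminus\{j\}$ has right-hand side zero. Hence
\[
 x(j)-y_{K\cup\{i\}}(j)\le x(j)-y_{\{i,j\}}(j)\le\lambda(i,j).
\]
The last inequality holds because $y_{\{i,j\}}$ minimizes $h$ on a segment that
starts at $x$ and has direction $\chi_i-\chi_j$. The three displayed
inequalities imply \eqref{eq:cutcond}.

\subsection{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

The procedure lowers the upper bound $u$ by scaled minimizer cuts, as in
\cite{Shioura04,Tamura05}. We write $s=u-x$ for the current slack.

\begin{flushleft}
\textbf{Procedure} {\sc Locate}$(h,x,u,\eta)$\\
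\textbf{Step 1:} Set $G:=s(N)$. If $G\le\eta/2$, output $x$ and stop. Set
$\theta:=G/(4n)$, and let $\sigma$ be the largest power of two with
$\sigma\le\theta/(2n)$.\\
\textbf{Step 2:} If $s(N)\le G/2$, go to Step 1. Otherwise, take $i$ with
$s(i)\ge2\theta$.\\
\textbf{Step 3:} For each $j\ne i$ in turn, repeat $x:=x+\sigma(\chi_i-\chi_j)$
as long as $s(i)\ge2\theta$, $s(j)<\theta$, and the new point is in $\dom h$. If
$s(i)<2\theta$ afterwards, go to Step 2.\\
\textbf{Step 4:} Take $j\in N$ minimizing $h(x+\sigma(\chi_i-\chi_j))$, where
$j=i$ is allowed. Set $x:=x+\sigma(\chi_i-\chi_j)$ and then
$u(j):=x(j)+\theta/2$. Go to Step 2.
\end{flushleft}

The conditions $x\in\dom h$ and $s\ge\zero$ are clearly preserved. After the
move in Step~4, the choice of $j$ gives $h(x+\sigma(\chi_j-\chi_l))\ge h(x)$,
and hence $\lambda_h(x;j,l)\le\sigma$, for every $l\ne j$. By
\eqref{eq:cutcond} with $U=\{j\}$, we have $\hat x(j)\le x(j)+n\sigma\le u(j)$.
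Thus $\hat x\le u$ throughout, and the output satisfies
$\|\hat x-x\|_1\le2s(N)\le\eta$.

We next show that a direction found infeasible in Step~3 is still infeasible in
Step~4; this is the monotonicity behind the sweeps in \cite{OS25}. Suppose that
$x$ and $w=x+\sum_{l\ne i}\alpha_l(\chi_i-\chi_l)$ are in $\dom h$, where all
$\alpha_l\ge0$. Apply \eqref{eq:fix2} to $I_{\dom h}+\|\cdot-w\|_2^2$ with
$J=N\setminus\{i,j\}$. It gives a point $y\in\dom h$ that agrees with $x$ on $J$
and has $y(j)\le w(j)$. By convexity, $x+\alpha_j(\chi_i-\chi_j)\in\dom h$,
which proves the claim. Consequently, the element $j$ chosen in Step~4 has
$s(j)\ge\theta$, and Step~4 lowers $s(N)$ by at least $\theta/2$.

Consider a phase between two executions of Step~1, and call $i$ \emph{high} if
$s(i)\ge2\theta$. Step~4 is executed at most $4n$ times in the phase. Neither
Step~3 nor Step~4 creates a new high element, so Step~3 returns directly to
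Step~2 at most $n$ times. The total slack of the high elements is never
increased by these steps, and each move in Step~3 lowers it by at least
$\sigma$. Since $\sigma>G/(16n^2)$, there are at most $16n^2$ such moves. Hence
a phase takes $\Oh(n^2)$ time and at least halves $s(N)$. The time bound
follows, and $G>\eta/2$ gives the bound on the step lengths.

\subsection{Proof of Lemma~\ref{lem:prox}}
\label{app:prox}

For $M>0$, let $(y_1,\ldots,y_m)$ minimize
$\sum_kf_k(y_k)+M\|\sum_ky_k\|_2^2$. Then each $y_k$ minimizes $f_k-q$, where
$q=-2M\sum_ly_l$. Order $N$ so that $q-p$ is non-increasing. For every initial
segment $R$, Lemma~\ref{lem:gs} gives $(y_k-\hat x_k)(R)\ge0$ for all $k$, and
therefore
\[
 0\le(y_k-\hat x_k)(R)\le\sum_l(y_l-\hat x_l)(R)
 \le\tfrac12\Bigl\|\sum_l(y_l-\hat x_l)\Bigr\|_1 .
\]
Each component of $y_k-\hat x_k$ is a difference of two such sums, so its
absolute value obeys the same bound. As $M\to\infty$, we have $y_k\to x_k^*$ and
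$\sum_ly_l\to\zero$. The lemma follows.

\end{document}
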